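\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{Log-periodic rounding in binary quadratic optimization via slow penalty
continuation in the alternating direction method of multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) for quadratic problems over $\{-1,1\}^n$ is often run with a penalty that starts small and grows geometrically. Existing theory shows that the iterates settle, but not where; for MAX-CUT, every cut is a fixed point. We determine what happens when the growth is slow, under a condition that we verify for two random initializations. The multipliers first become exponentially large, with an exponent given by the dilogarithm, and the binary iterate becomes the sign pattern of the leading eigenvector $v$. The algorithm then abandons this pattern. Up to an explicit error, its limit multiplies $\sign(v_i)$ by a square wave in $\log_b|v_i|$, where the base $b$ lies between $4.50$ and $11.60$ and depends only on the normalized initial penalty. Consequently, there are trees on which the algorithm visits the maximum cut and then converges to a cut with an arbitrarily small fraction of the edges. In the stochastic block model, the iterate with the \emph{largest} primal residual achieves exact recovery down to the information-theoretic threshold. The limit has a strictly higher threshold and a success probability below one, and we compute both.
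\end{abstract}

\section{Introduction}

This paper concerns binary quadratic problems
\begin{equation}\label{eq:main}
\min_{x,y}\ -\tfrac12x^TMx\quad\text{s.t.}\quad x=y,\quad y\in\{-1,1\}^n,
\end{equation}
where $M$ is symmetric and its largest eigenvalue $\lambda_1$ is positive and simple, with unit eigenvector $v$. Sun \cite{sun}, following Sun, Sun and Dai \cite{ssd}, applies ADMM to \eqref{eq:main} with penalties $\rho_k=\rho_0\alpha^k$. The convergence theorems for this method require every $\rho_k$ to exceed a multiple of $\|M\|$. Both papers report that better solutions are found by starting from a small penalty, and the experiments in \cite{sun} raise it slowly, with $\alpha\approx1.05$.

This leaves a basic question open: \emph{which binary vector does slow continuation select?} The analogy with annealing suggests that the output should become good as $\alpha\downarrow1$. We show that a different mechanism is at work. The $x$-update has a pole at $\rho=\lambda_1$ and is unstable until $\rho=2\lambda_1$. A slow schedule therefore builds up an exponentially large multiple of $v$, which does not disappear until $\rho=(b+1)\lambda_1$ for an explicit constant $b$. As it disappears, it is multiplied by about $-1/b$ at each iteration. Coordinate $i$ keeps changing sign for as long as its share of this term is large, so coordinates of different magnitudes stop after different numbers of sign changes. The limit is
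\[
y_i^\infty=\sign(v_i)\,(-1)^{\lfloor\theta+\log_b(|v_i|/c_i)\rfloor},
\]
with one phase $\theta$ common to all coordinates and an explicit bound on $|c_i-1|$.

Theorem~\ref{thm:sweep} describes the transient and Theorem~\ref{thm:limit} the limit. Corollary~\ref{cor:tree} deduces that the limit has approximation ratio zero for MAX-CUT, even on trees. Theorem~\ref{thm:sbm} gives the exact recovery threshold and the success probability in the stochastic block model. In both applications, the algorithm holds the correct answer at the moment when it is furthest from feasibility.

\section{Applications}

\subsection{MAX-CUT}
If $M$ is the Laplacian of a graph with nonnegative weights, then $y^TMy/4$ is the weight of the cut defined by $y$. Here $y_i(My)_i\ge0$ for every binary $y$ and every $i$. It follows that $(x,y,u)=(y,y,My)$ is a fixed point of Algorithm~\ref{alg} below for every cut and every penalty. Convergence to a fixed point thus says nothing about the cut obtained.

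\paragraph{Related work on MAX-CUT.}
A random cut has approximation ratio $1/2$, semidefinite rounding achieves $0.878$ \cite{gw}, and recursive rounding of eigenvectors achieves at least $0.531$ \cite{trevisan}. For the ADMM studied here, the evidence on cut quality has been experimental \cite{sun,ssd}.

\subsection{Community detection}\label{sec:model}
Fix $z\in\{-1,1\}^n$ with $\one^Tz=0$ and constants $\beta_1>\beta_2>0$. In the stochastic block model, the entries $A_{ij}$, $i\le j$, of the symmetric adjacency matrix are independent Bernoulli variables. Their mean is $p=\beta_1\log n/n$ if $z_i=z_j$ and $q=\beta_2\log n/n$ otherwise. Loops are allowed for convenience. As in \cite{sun}, we take $M$ proportional to $A-\frac{p+q}2\one\one^T$.

Recovering $\pm z$ with high probability, meaning with probability tending to one, is possible if
\begin{equation}\label{eq:IT}
\sqrt{\beta_1}-\sqrt{\beta_2}>\sqrt2,
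\end{equation}
and impossible under the reverse strict inequality \cite{abh,mns}. The threshold is attained by semidefinite programming \cite{hwx}, by the signs of an eigenvector \cite{afwz}, and by several nonconvex methods \cite{mcrae,wzs}.

\section{Related work}

\paragraph{Delayed bifurcations.}
When a parameter drifts slowly through a change of stability, the visible transition is delayed until accumulated contraction and expansion cancel. Such entry--exit relations are classical, also for maps; see \cite{baesens,fs}. Equation \eqref{eq:exit} below applies this principle, with the expansion coming first. Our contribution is to identify it in ADMM and to work out its interaction with the binary projection.

\paragraph{Annealed analog solvers.}
Analog Ising machines align with a leading eigenvector at their first bifurcation and then follow branches of equilibria \cite{lamers,ymg}. The eigenvector appears below as well, but while ADMM is exponentially far from all its fixed points.

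\paragraph{Entrywise eigenvector estimates.}
The first-order approximation of the block model eigenvector, and the leave-one-out method by which we prove it, are taken from Abbe, Fan, Wang and Zhong \cite{afwz}. To follow the iteration we need a further estimate, uniform over all ways of changing the signs of atypical vertices (Lemma~\ref{lem:rankone}).

\subsection{ADMM with nonconvex constraints}
Convergence to stationary points under a sufficiently large penalty is proved in \cite{hlr,lipong,wyz}, with tight parameter ranges in \cite{tp}. Discrete constraints are treated in \cite{huang}. Hossain and Fahim \cite{hf} characterize the points at which a related binary splitting stalls under a fixed penalty. The strong dependence of solution quality on the penalty is documented in \cite{xu}, and gradual increase remains in use for integer programs \cite{bs}. These results describe the set of possible limits. We know of none that identifies the limit selected by continuation from a small penalty, or its probability of being correct.

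\section{ADMM with a slowly increasing penalty}

Algorithm~\ref{alg} is the method called V in \cite{sun}, without its stopping test. As in that paper, the $x$-step solves a stationarity equation. This step is a strongly convex minimization when $\rho_k>\lambda_1$.

\begin{algorithm}
\caption{ADMM with penalty continuation for \eqref{eq:main}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $x^0,u^0\in\R^n$, $\rho_0>0$, $\alpha>1$
\For{$k=0,1,\dots$}
\State $y^{k+1}=\sign(x^k+u^k/\rho_k)$, with ties broken arbitrarily
\State $x^{k+1}=(\rho_kI-M)^{-1}(\rho_ky^{k+1}-u^k)$
\State $u^{k+1}=u^k+\rho_k(x^{k+1}-y^{k+1})$, \quad $\rho_{k+1}=\alpha\rho_k$
\EndFor
\end{algorithmic}
\end{algorithm}

Dividing $M$, $u^k$ and $\rho_k$ by $\lambda_1$ does not change $x^k$ or $y^k$. \emph{From now on we normalize the eigenvalues of $M$ so that $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$.} We put $h=\log\alpha$ and assume that no $\rho_k$ is an eigenvalue. Unmarked norms are Euclidean or spectral, $M_i$ is the $i$th row of $M$, and $\|M\|_\infty=\max_i\|M_i\|_1$.

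For $k\ge1$ the updates give $u^k=Mx^k$, and hence
\begin{equation}\label{eq:rec}
x^{k+1}=\mu_k(M)x^k+(I-\mu_k(M))y^{k+1},\qquad \mu_k(\lambda)=\frac{\lambda}{\lambda-\rho_k}.
\end{equation}
Since $\mu_k(M)\to0$, the sequence $x^k$ is bounded, $x^k-y^k\to0$ and $u^k/\rho_k\to0$. So $y^k$ is eventually constant. We call its final value $y^\infty$.

\begin{definition}
Consider a sequence of runs, in which $n$, $M$ and all inputs may vary. It is a \emph{slow sweep from $\tau\in(0,1]$} if
\begin{itemize}
\item[(S1)] $h\log(2n)\to0$, $\|M\|$ is bounded, and $\lambda_2\le\gamma$ for a constant $\gamma<1$;
\item[(S2)] $\rho_0\to\tau$ and $h\log\omega\to0$, where $\omega=\min\bigl(\{1\}\cup\{|1-\rho_k/\lambda_j|:k\ge0,\ \lambda_j>0\}\bigr)$;
\item[(S3)] $|v^Tx^1|\ge2\|v\|_1$ and $h\log\|x^1\|\to0$.
\end{itemize}
Asymptotic notation refers to this sequence, and conclusions are asserted for all sufficiently late runs.
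\end{definition}

Condition (S2) prevents a penalty from landing exponentially close to a pole. Some condition like (S3) is necessary, because the algorithm could be started at a fixed point. We consider two random starts, both drawn independently of $M$.
\begin{itemize}
\item[(A)] \emph{Standard start with convex subproblems.} Take $\rho_0=\alpha$ and independent standard Gaussian vectors $x^0,u^0$, and assume $h\sqrt n\to0$. Here $\tau=1$.
\item[(B)] \emph{Any $\tau\in(0,1]$, with a large multiplier of random scale.} Take any $x^0$, $\rho_0=\tau\alpha^{-U}$ and $u^0=(n/h)^{1+V}g$. Here $U,V$ are uniform on $[0,1]$, $g$ is a standard Gaussian vector, and all three are independent.
\end{itemize}

\begin{proposition}\label{prop:start}
Assume {\rm(S1)}. Under either start, {\rm(S2)} and {\rm(S3)} hold in probability, and $|v^Tx^1|/\sqrt n\to\infty$ in probability.
\end{proposition}

\begin{proof}
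Under (A), $\omega\ge h$. Under (B), a given $\log\lambda_j$ lies within $h^2/n$ of $\log\rho_0+h\mathbb Z$ with probability at most $2h/n$. Thus $\omega\ge h^2/(2n)$ with probability at least $1-2h$. In both cases $\|(\rho_0I-M)^{-1}\|\le2/(\rho_0\omega)$, so $\|x^1\|\le(n/h)^{O(1)}$ with high probability. Since $\|v\|_1\le\sqrt n$, it remains to prove the last assertion. We have
\begin{equation}\label{eq:first}
v^Tx^1=\frac{v^T(\rho_0y^1-u^0)}{\rho_0-1}.
\end{equation}
Under (B), this has modulus at least $(n/h)|v^Tg|-\sqrt n$, which suffices. Under (A), the entries of $\rho_0y^1-u^0$ are independent, identically distributed and symmetric, with density at most $2/\sqrt{2\pi}<1$. A linear combination of independent variables with densities at most $1$, with a unit vector of coefficients, has density at most $\sqrt2$ \cite[Theorem~1.2]{rv}. Hence $\Pr(|v^Tx^1|\le L\sqrt n)=O(Lh\sqrt n)\to0$ for each fixed $L$.
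\end{proof}

\subsection{Convergence analysis}
Let
\[
\Phi(t)=-\int_0^t\log|1-s|\,\frac{ds}s,\qquad t>0,
\]
the real part of the dilogarithm. It increases strictly on $(0,2]$ and then decreases strictly to $-\infty$. Define the \emph{exit penalty} $\rho_*>2$ and the \emph{base} $b$ by
\begin{equation}\label{eq:exit}
\Phi(\rho_*)=\Phi(\tau),\qquad b=\rho_*-1.
\end{equation}
Classical identities \cite{lewin} give $\Phi(1)=\pi^2/6$, $\Phi(2)=\pi^2/4$, and
\[
\Phi(t)=\frac{\pi^2}3-\frac{\log^2t}2-\sum_{j\ge1}\frac{t^{-j}}{j^2}\qquad(t>1).
\]
In particular $\Phi(5)>1.78>\Phi(1)$, so $b>4$. Numerically, $b\approx4.504$ for $\tau=1$, and $b$ increases to about $11.595$ as $\tau\downarrow0$.

\begin{theorem}\label{thm:sweep}
For every slow sweep there is $\eps_0>0$ with the following property. For each $\eps>0$ there is $c>0$ such that, uniformly over $2-\eps_0\le\rho_k\le\rho_*-\eps$,
\begin{itemize}
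\item[(i)] both $h\log\|x^k-y^k\|$ and $h\log\|u^k\|$ equal $\Phi(\rho_k)-\Phi(\tau)+o(1)$;
\item[(ii)] $y_i^k=\pm(-1)^k\sign(v_i)$ whenever $|v_i|\ge e^{-c/h}$, with the same sign for all $i$ and $k$.
\end{itemize}
Moreover, any index $\hat k\ge1$ that maximizes $\|x^k-y^k\|$ over the whole run satisfies $\rho_{\hat k}\to2$, so {\rm(ii)} applies to it.
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:sweep}.
\end{proof}

The largest residual is thus $\exp((\pi^2/4-\Phi(\tau)+o(1))/h)$. Under start (A) this is $\exp((\pi^2/12+o(1))/h)$, although every $x$-step is strongly convex. The next theorem describes what remains when the transient has passed.

\begin{theorem}\label{thm:limit}
Consider a slow sweep on a fixed matrix $M$ with $\|M\|_\infty<\rho_*/2$, and put
\[
\eta_i=\frac{3\|M_i\|_1}{\rho_*-2\|M\|_\infty}.
\]
Each run has a phase $\theta\in\R$ such that, for every $i$ with $v_i\ne0$ and $\eta_i<1$,
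\begin{equation}\label{eq:round}
y_i^\infty=\sign(v_i)\,(-1)^{\lfloor\theta+\log_b(|v_i|/c_i)\rfloor}
\quad\text{for some $c_i$ with}\quad|c_i-1|\le\eta_i+o(1).
\end{equation}
Under start {\rm(B)}, the fractional part of $\theta$ is asymptotically uniform.
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:fixed}.
\end{proof}

For MAX-CUT the norm hypothesis always holds. Indeed, the largest Laplacian eigenvalue is at least the largest degree, so $\|M\|_\infty\le2$ and
\begin{equation}\label{eq:eta}
\eta_i\le\frac6{\rho_*-4}\cdot\frac{\deg(i)}{\max_j\deg(j)}.
\end{equation}
Formula \eqref{eq:round} is therefore nearly exact at vertices of relatively small degree. For small $\tau$ we have $\eta_i<0.7$ at every vertex of every graph, so $\log_bc_i$ is confined to an interval of length less than $3/4$.

\begin{corollary}\label{cor:tree}
For every $\tau\in(0,1]$ and $\eps>0$ there is an unweighted tree on which every slow sweep from $\tau$ behaves as follows. The iterate $y^{\hat k}$ of largest residual cuts all the edges, and $y^\infty$ cuts at most an $\eps$ fraction of them.
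\end{corollary}

\begin{proof}
Join $m\ge7$ paths, each with $\ell\ge2/\eps$ edges, at a common endpoint. Conjugating the Laplacian by the signs of the bipartition gives an irreducible nonnegative matrix. By the Perron--Frobenius theorem and symmetry, the top eigenvalue $\lambda$ is simple, and its eigenvector has entries $(-1)^jt_j$ at distance $j$ from the center, with $t_j>0$. Theorem~\ref{thm:sweep} now gives the first claim.

The eigenvalue equations are
\[
(\lambda-m)t_0=mt_1,\qquad(\lambda-2)t_j=t_{j-1}+t_{j+1}\quad(0<j<\ell),\qquad(\lambda-1)t_\ell=t_{\ell-1}.
\]
The first gives $\lambda>m$. Downward induction gives $\lambda-3\le t_{j-1}/t_j\le\lambda-1$, and then $\lambda\le m+2$. By \eqref{eq:eta}, $\eta_i\le12/m$ away from the center.

Choose $m=\lceil b^{\,r+1/(2\ell)}\rceil$ with $r$ a large odd integer. Along one path, put $\psi_j=\theta+\log_b(t_j/c_j)+rj$ for $1\le j\le\ell$. As $r$ is odd, \eqref{eq:round} reads $y_j^\infty=(-1)^{\lfloor\psi_j\rfloor}$. Also
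\[
\psi_j-\psi_{j+1}=\frac1{2\ell}+O(1/m)+o(1)\in(0,1/\ell).
\]
So $\lfloor\psi_j\rfloor$ changes at most once. Including the edge at the center, at most two of the $\ell$ edges of each path are cut.
\end{proof}

\section{ADMM on the stochastic block model}

In the model of Section~\ref{sec:model}, the uncertainty in the thresholds $c_i$ can be removed. Put $\Lambda=(p-q)n/2$ and define the \emph{margin} of vertex $i$ as $d_i=z_i(Az)_i/\Lambda$. This is its number of neighbors in its own community minus the number in the other, scaled to have mean one. The large deviation rate of a margin is
\[
\mathcal I(d)=\frac12\sup_{s\in\R}\bigl[(\beta_1-\beta_2)sd-\beta_1(e^s-1)-\beta_2(e^{-s}-1)\bigr].
\]
This function is strictly convex, with $\mathcal I(1)=0$ and $\mathcal I(0)=(\sqrt{\beta_1}-\sqrt{\beta_2})^2/2$. Under \eqref{eq:IT}, the equation $\mathcal I(d)=1$ therefore has two roots $0<d_-<1<d_+$. With $b$ as in \eqref{eq:exit}, set
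\begin{equation}\label{eq:prob}
\nu=\frac3{b-1},\qquad\Pi=1-\log_b\frac{1/d_-+\nu}{1/d_++\nu}.
\end{equation}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:sbm}
Assume \eqref{eq:IT}, let $n\to\infty$ with $h\log n\to0$, and use start {\rm(A)} or {\rm(B)}.
\begin{itemize}
\item[(i)] With high probability, the iterate $y^{\hat k}$ of largest residual equals $z$ or $-z$.
\item[(ii)] With high probability, $y^\infty$ differs from $z$ or $-z$ in $o(n)$ entries.
\item[(iii)] Under {\rm(B)}, $\Pr(y^\infty=\pm z)\to\max\{\Pi,0\}$. Under {\rm(A)}, this probability tends to $0$ if $\Pi\le0$, and is eventually bounded away from both $0$ and $1$ if $\Pi>0$.
\end{itemize}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:sbm}.
\end{proof}

\paragraph{Remark.}
Since $b\nu=3+\nu$, the condition $\Pi>0$ is equivalent to
\[
\frac1{d_-}<3+\frac b{d_+}.
\]
This is the exact recovery threshold for the limit. It is strictly more demanding than \eqref{eq:IT}, because $d_-\to0$ at the boundary of that region. For example, take $\tau=1$, $\beta_1=4$ and $\beta_2$ close to zero. Then $d_-\approx0.187$ and $d_+\approx2.16$, and the limit is wrong with high probability, although $\beta_1$ is nearly twice what \eqref{eq:IT} requires. Moreover, $\Pi<1$ for all $\beta_1,\beta_2$. No slowing of the schedule changes these conclusions.

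\section{Conclusion}

Slow penalty continuation first computes the spectral rounding $\sign(v)$, and then distorts it by a square wave in $\log|v_i|$. Returning the iterate of largest residual avoids the distortion and requires no extra parameter. On the trees of Corollary~\ref{cor:tree} this raises the cut fraction from nearly zero to one, and in the block model it restores the optimal threshold.

The results are asymptotic as $\alpha\downarrow1$, assume exact arithmetic, and require a simple leading eigenvalue. For $\tau<1$ we verified (S3) only for large initial multipliers. Runs that violate (S3) are not covered.

\appendix

\section{Analysis of the sweep}\label{app:sweep}

Fix a slow sweep. Write $\xi_k=v^Tx^k$, $x_\perp=x-(v^Tx)v$ and
\[
P_k=\prod_{l=1}^{k-1}\mu_l(1)=\prod_{l=1}^{k-1}(1-\rho_l)^{-1}.
\]
We may assume $\gamma>1/2$, so that $\kappa=\Phi(\tau/\gamma)-\Phi(\tau)$ is positive. Only $O(1/h)$ indices satisfy $\rho_k\le\rho_*+1$.

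\begin{lemma}\label{lem:prod}
Uniformly over eigenvalues $\lambda\ge\rho_1/2$ and indices $1\le j\le k$ with $\rho_k\le\rho_*+1$,
\[
h\sum_{l=j}^{k-1}\log|\mu_l(\lambda)|=\Phi(\rho_k/\lambda)-\Phi(\rho_j/\lambda)+o(1).
\]
\end{lemma}

\begin{proof}
The left side is a Riemann sum of mesh $h$ for $-\log|1-e^s|$, with nodes $\log(\rho_l/\lambda)$ in a fixed bounded interval. The integrand has primitive $\Phi(e^s)$ and is monotone on each side of its logarithmic singularity at $0$. At most two nodes satisfy $|s|<h$, and they contribute $O(h\log(1/\omega))=o(1)$. By monotonicity, the rest of the sum differs from the integral by $O(h\log(1/h))$.
\end{proof}

\begin{lemma}\label{lem:top}
For each $\eps>0$, uniformly over $k\ge1$ with $\rho_k\le\rho_*-\eps$,
\[
|\xi_k/P_k-\xi_1|\le(1+o(1))\|v\|_1.
\]
Consequently $\xi_k$ has the sign of $\xi_1P_k$, and $h\log|\xi_k|=\Phi(\rho_k)-\Phi(\tau)+o(1)$.
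\end{lemma}

\begin{proof}
Let $Q_l=1/P_l$. By \eqref{eq:rec},
\[
Q_{l+1}\xi_{l+1}-Q_l\xi_l=(Q_{l+1}-Q_l)\,v^Ty^{l+1}.
\]
Since $|v^Ty^{l+1}|\le\|v\|_1$, it suffices to bound the total variation of $Q_l$ by $1+o(1)$.

Let $j\ge1$ be the first index with $\rho_j>1$. Then $\rho_j=1+o(1)$. The sequence $Q_1=1,\dots,Q_{j+1}$ is decreasing and $|Q_{j+1}|\le\rho_j-1=o(1)$, so this part has variation $1+o(1)$. After that, $|Q_{l+1}|\le|Q_l|/2$ while $\rho_l\le3/2$, which adds $o(1)$. On $[3/2,\rho_*-\eps]$ the function $\Phi-\Phi(\tau)$ has a positive minimum. By Lemma~\ref{lem:prod}, the remaining $O(1/h)$ terms are exponentially small in $1/h$. The consequences follow from (S3) and Lemma~\ref{lem:prod}.
\end{proof}

\begin{lemma}\label{lem:perp}
Uniformly over $k\ge1$ with $\rho_k\le\rho_*$,
\[
h\log\|x_\perp^k\|\le\max\bigl\{\Phi(\max\{\rho_k,2\})-\Phi(\tau)-\kappa,\ 0\bigr\}+o(1).
\]
\end{lemma}

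\begin{proof}
Unrolling \eqref{eq:rec} bounds the component of $x^k$ along a unit eigenvector with eigenvalue $\lambda\le\gamma$ by
\[
(\|x^1\|+2k\sqrt n)\max_{1\le j\le k}\prod_{l=j}^{k-1}|\mu_l(\lambda)|.
\]
The first factor is $e^{o(1/h)}$. If $\lambda\le\rho_1/2$, then all $|\mu_l(\lambda)|\le1$. Otherwise Lemma~\ref{lem:prod} applies. Since $\Phi$ is unimodal, $\Phi(\rho_j/\lambda)$ is smallest at $j=1$ or $j=k$. The choice $j=k$ gives exponent zero. For $j=1$, the inequalities $\rho_1/\gamma\le\rho_1/\lambda\le2$ give $\Phi(\rho_1/\lambda)\ge\Phi(\tau)+\kappa-o(1)$, while $\Phi(\rho_k/\lambda)\le\Phi(\max\{\rho_k,2\})$. Summing over an eigenbasis costs a factor $\sqrt n=e^{o(1/h)}$.
\end{proof}

Let $k_1$ be the first index with $\rho_{k_1}\ge3$. Because $\|M\|$ is bounded, there is a constant $\vartheta<1$ such that
\begin{equation}\label{eq:contract}
\|\mu_k(M)\|\le\vartheta\qquad(k\ge k_1).
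\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Choose $\eps_0<1/2$ with $\Phi(2-2\eps_0)>\Phi(2)-\kappa$. By Lemmas~\ref{lem:top} and \ref{lem:perp}, there is $c>0$ such that
\[
\|x_\perp^k\|+\sqrt n\le e^{-2c/h}|\xi_k|\qquad\text{when }2-2\eps_0\le\rho_k\le\rho_*-\eps.
\]
This proves (i). Next,
\[
x^k+u^k/\rho_k=(1+1/\rho_k)\xi_kv+(I+M/\rho_k)x_\perp^k,
\]
so $y_i^{k+1}=\sign(\xi_kv_i)$ if $|v_i|\ge e^{-c/h}$. The sign of $P_k$, and thus of $\xi_k$, alternates in this range. This proves (ii).

For $k\le k_1$, Lemma~\ref{lem:perp} keeps $h\log\|x_\perp^k\|$ a fixed amount below $\Phi(2)-\Phi(\tau)$. By Lemma~\ref{lem:top}, $h\log|\xi_k|$ tends to that value exactly when $\rho_k\to2$. For $k\ge k_1$, \eqref{eq:contract} gives $\|x^k\|\le\|x^{k_1}\|+O(\sqrt n)$. Hence $\rho_{\hat k}\to2$.
\end{proof}

We next separate the decaying transient from the response to the binary iterates. For $k\ge k_1$ define
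\[
a_k=\xi_{k_1}P_k/P_{k_1},\qquad\Gamma_k=(1+1/\rho_k)a_k,
\]
and
\begin{equation}\label{eq:w}
w^{k_1}=0,\qquad w^{k+1}=\mu_k(M)w^k+(I-\mu_k(M))y^{k+1}.
\end{equation}
By \eqref{eq:contract}, $\|w^k\|=O(\sqrt n)$. The numbers $\Gamma_k$ alternate in sign, and $|\Gamma_{k+1}|\le|\Gamma_k|/2$.

\begin{lemma}\label{lem:field}
There is a constant $\bar\rho\in(3,\rho_*)$ such that, uniformly over all $k$ with $\rho_k\ge\bar\rho$,
\[
\bigl\|x^k+u^k/\rho_k-\Gamma_kv-(I+M/\rho_k)w^k\bigr\|=o(1).
\]
\end{lemma}

\begin{proof}
The vector $r^k=x^k-a_kv-w^k$ satisfies $r^{k+1}=\mu_k(M)r^k$ and is orthogonal to $v$. Hence $r^k=x_\perp^k-w_\perp^k$. Choose $3<\rho'<\bar\rho<\rho_*$ with $\Phi(\rho')<\Phi(\tau)+\kappa$. When the penalty first reaches $\rho'$, Lemma~\ref{lem:perp} gives $\|r^k\|\le e^{o(1/h)}$. Reaching $\bar\rho$ takes order $1/h$ further steps, so by \eqref{eq:contract} we have $\|r^k\|=o(1)$ from then on. Finally, multiply $r^k$ by $I+M/\rho_k$.
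\end{proof}

\begin{lemma}\label{lem:phase}
Let $L\ge1$ be deterministic with $h\log L\to0$, and let $k(L)$ be the last index with $|\Gamma_k|>L$. Then $\rho_{k(L)}\to\rho_*$, and for bounded integers $j$,
\begin{equation}\label{eq:geom}
\Gamma_{k(L)+j}=(1+o(1))(-b)^{-j}\Gamma_{k(L)}.
\end{equation}
Let $\Theta=\log_b(|\Gamma_{k(L)}|/L)$. Under {\rm(B)}, $\Theta$ converges in law to the uniform distribution on $[0,1]$. Under {\rm(A)}, if $\|v\|_\infty\to0$, every subsequential limit law of $\Theta$ has a positive density on $[0,1]$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:prod} and \ref{lem:top} give $h\log|\Gamma_k|=\Phi(\rho_k)-\Phi(\tau)+o(1)$ for $3\le\rho_k\le\rho_*+1$. Thus $\rho_{k(L)}\to\rho_*$. Since $\Gamma_{k+1}/\Gamma_k=-(1+O(h))/(\rho_k-1)$, we obtain \eqref{eq:geom}.

Under either start, Proposition~\ref{prop:start} and Lemma~\ref{lem:top} give $\xi_{k_1}/P_{k_1}=(1+o(1))\xi_1$ in probability. Therefore
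\[
\log|\Gamma_k|=\log|\xi_1|-G_k+o(1),\qquad G_k=-\log\bigl((1+1/\rho_k)|P_k|\bigr),
\]
with an error that does not depend on $k$. The increasing grid $(G_k)_{k\ge k_1}$ is determined by $\rho_0$ and $h$. Within distance $o(1/h)$ of the origin, its spacing is $\log b+o(1)$. The number $\Theta\log b$ is the distance from $\log(|\xi_1|/L)+o(1)$ to the grid point below it.

Under (B), \eqref{eq:first} gives
\[
\log|\xi_1|=(1+V)\log(n/h)+\log\bigl|v^Tg/(1-\rho_0)\bigr|+o(1).
\]
Given $U$ and $g$, the main term is uniform on an interval whose length tends to infinity. This proves the claim for (B).

Under (A), the grid is deterministic. By \eqref{eq:first} and the Lyapunov central limit theorem, $(\alpha-1)\xi_1$ converges in law to a nondegenerate centered Gaussian variable $N$. Every limit law of $\Theta$ is thus that of a translate of $\log_b|N|$ modulo one, which has a positive density.
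\end{proof}

\section{Convergence analysis for a fixed matrix}\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Recursion \eqref{eq:w} can be written as
\begin{equation}\label{eq:w2}
w^k=y^k+M(w^k-w^{k-1})/\rho_{k-1}.
\end{equation}
Fix a small $\eps>0$ and put $s=\|M\|_\infty/(\rho_*-2\eps)<1/2$. When $\rho_{k-1}\ge\rho_*-2\eps$, it follows that $\|w^k\|_\infty\le(1+s\|w^{k-1}\|_\infty)/(1-s)$. The right side is a contraction with fixed point $1/(1-2s)$, and $w^k$ is bounded because $n$ is fixed. Hence $\|w^{k-1}\|_\infty$ and $\|w^k\|_\infty$ are at most $1/(1-2s)+o(1)$ whenever $\rho_k\ge\rho_*-\eps$. For these $k$, \eqref{eq:w2} gives
\[
\bigl|\bigl((I+M/\rho_k)w^k-y^k\bigr)_i\bigr|\le\frac{3\|M_i\|_1}{\rho_*-2\eps-2\|M\|_\infty}+o(1)\le\eta_i+O(\eps).
\]
By Lemma~\ref{lem:field}, the update of coordinate $i$ is then
\[
y_i^{k+1}=\sign(\Gamma_kv_i+c_{i,k}y_i^k),\qquad|c_{i,k}-1|\le\eta_i+O(\eps).
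\]

Suppose $v_i\ne0$ and $\eta_i<1$, so that $c_{i,k}$ is bounded below by a positive constant. Call step $k$ \emph{driven} if $|\Gamma_kv_i|\ge c_{i,k}$ and $y_i^{k+1}=\sign(\Gamma_kv_i)$. A step that is not driven leaves $y_i$ unchanged and has $|\Gamma_kv_i|\le c_{i,k}$. The first step with $\rho_k\ge\rho_*-\eps$ is driven, since $|\Gamma_k|$ is exponentially large there. As $\Gamma_k\to0$, there is a last driven step $K$. It satisfies
\[
y_i^\infty=\sign(\Gamma_Kv_i),\qquad|\Gamma_Kv_i|\ge1-\eta_i-O(\eps),\qquad|\Gamma_{K+1}v_i|\le1+\eta_i+O(\eps).
\]

Let $k_*=k(1)$. These inequalities show that $j=K-k_*$ is bounded. Put $X=b^{-j}|\Gamma_{k_*}v_i|$. By \eqref{eq:geom}, the interval $(X/b,X]$ contains a point $c_i$ with $|c_i-1|\le\eta_i+O(\eps)$. For this point,
\[
j=\bigl\lfloor\log_b(|\Gamma_{k_*}v_i|/c_i)\bigr\rfloor,\qquad y_i^\infty=(-1)^j\sign(\Gamma_{k_*}v_i).
\]
Set $\theta=\log_b|\Gamma_{k_*}|$ if $\Gamma_{k_*}>0$, and $\theta=1+\log_b|\Gamma_{k_*}|$ otherwise. This number depends on neither $i$ nor $\eps$. Since $\eps$ is arbitrary, \eqref{eq:round} follows. The distribution of $\theta$ is given by Lemma~\ref{lem:phase}.
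\end{proof}

\section{Convergence analysis for the block model}\label{app:sbm}

Assume \eqref{eq:IT} throughout, and put
\[
H=\frac{A-\E A}\Lambda,\qquad\bar M=\frac{A-\frac{p+q}2\one\one^T}\Lambda=\frac{zz^T}n+H,\qquad f=z+Hz.
\]
Then $d_i=z_if_i$, and $M=\bar M/\bar\lambda$ where $\bar\lambda$ is the top eigenvalue of $\bar M$.

For a graph with independent edges of probability at most $\beta_1\log n/n$, we have $\|A-\E A\|=O(\sqrt{\log n})$ with high probability \cite[Theorem~5.2]{lr}. Loops change this norm by at most one. A Chernoff bound shows that all degrees are $O(\log n)$ with high probability. We work on these events, so $\|H\|\le\delta$ for a deterministic $\delta=O(1/\sqrt{\log n})$. By Weyl's inequality, $\bar\lambda=1+O(\delta)$ and the other eigenvalues of $\bar M$ are $O(\delta)$. In particular, (S1) holds.

\begin{lemma}\label{lem:margins}
We have $d_+<3$. The set $\{d_1,\dots,d_n\}$ converges in probability to $[d_-,d_+]$ in Hausdorff distance. For each $\eps>0$ there is $c>0$ such that, with high probability, at most $n^{1-c}$ vertices have $|d_i-1|>\eps$.
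\end{lemma}

\begin{proof}
Put $r=\sqrt{\beta_2/\beta_1}$ and take $s=1-r$ in the definition of $\mathcal I(3)$. Using $e^{\pm s}-1\le\pm s+s^2$, we get
\[
\mathcal I(3)\ge\tfrac12\beta_1s^2\bigl(2(1+r)-1-r^2\bigr)\ge\tfrac12\beta_1s^2=\mathcal I(0)>1.
\]
Hence $d_+<3$.

The variable $\Lambda d_i$ is a difference of independent $\mathrm{Bin}(n/2,p)$ and $\mathrm{Bin}(n/2,q)$ variables. Thus
\[
\frac{\log\E e^{s\Lambda d_i}}{\log n}\to\tfrac12\bigl[\beta_1(e^s-1)+\beta_2(e^{-s}-1)\bigr].
\]
The limit is finite and differentiable on $\R$. The G\"artner--Ellis theorem \cite[Theorem~2.3.6]{dz} therefore gives $\Pr(d_i\in J)=n^{-\inf_J\mathcal I+o(1)}$ for each nonempty open interval $J$. Markov's inequality proves the last assertion, and a union bound excludes margins at a fixed distance from $[d_-,d_+]$.

Now fix an open interval $J\subset(d_-,d_+)$ and a set $S$ of $\lfloor n/\log^2n\rfloor$ vertices in one community. For $i\in S$, let $d_i'$ be the contribution to $d_i$ of the edges leaving $S$. These variables are independent and obey the same large deviation estimate. So with high probability some $d_i'$ lies in $J$. The first such vertex is determined independently of the edges inside $S$, so it has no neighbor in $S$ with probability $1-O(1/\log n)$. In that case $d_i\in J$.
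\end{proof}

\begin{lemma}\label{lem:loo}
Fix $\eta>0$ and a $1$-Lipschitz function $\psi$ with $\psi(0)=0$, applied entrywise. With high probability, $\|H^l\psi(Hz)\|_\infty\le\eta^l$ for all $l\ge1$.
\end{lemma}

\begin{proof}
Fix $\eps=\eta/12$. We first show that there is a constant $K_\eps$ such that, for every deterministic vector $a$ and every $i$,
\begin{equation}\label{eq:row}
|(Ha)_i|\le\eps\|a\|_\infty+K_\eps\|a\|/\sqrt n\qquad\text{with probability at least }1-2n^{-4}.
\end{equation}
Assume $a\neq0$. Put $t=10/(\eps(\beta_1-\beta_2))$ and $R=\max\{\|a\|_\infty,\,(\beta_1t^2e^t/n)^{1/2}\|a\|\}$. The inequality $\log\E e^{s(A_{ij}-\E A_{ij})}\le ps^2e^{|s|}$ gives $\E\exp(\pm t\Lambda(Ha)_i/R)\le n$. By Markov's inequality, $|(Ha)_i|\le5R\log n/(t\Lambda)=\eps R$ with the stated probability. This proves \eqref{eq:row}.

Let $H^{(i)}$ be $H$ with its $i$th row and column set to zero, and put
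\[
\phi_l=H^l\psi(Hz),\qquad\phi_l^{(i)}=(H^{(i)})^l\psi(H^{(i)}z).
\]
The vector $\phi_l^{(i)}$ is independent of row $i$ of $H$. So with high probability \eqref{eq:row} holds for $a=\phi_l^{(i)}$, simultaneously for all $i$ and $0\le l\le n$. On the event $\|H\|\le\delta$, we have $\|\phi_l^{(i)}\|\le\delta^{l+1}\sqrt n$, and $\|(H-H^{(i)})a\|\le|(Ha)_i|+\delta|a_i|$ for every $a$.

Define $S_l=\max\{\|\phi_l\|_\infty,\max_i\|\phi_l-\phi_l^{(i)}\|\}$. By Lemma~\ref{lem:margins}, $S_0\le\|Hz\|_\infty+\delta\le3$. Since $\|\phi_l^{(i)}\|_\infty\le2S_l$,
\begin{align*}
|(\phi_{l+1})_i|&\le|(H\phi_l^{(i)})_i|+\delta S_l\le(2\eps+\delta)S_l+K_\eps\delta^{l+1},\\
\|\phi_{l+1}-\phi_{l+1}^{(i)}\|&\le\|H^{(i)}(\phi_l-\phi_l^{(i)})\|+\|(H-H^{(i)})\phi_l\|\le2\delta S_l+|(\phi_{l+1})_i|.
\end{align*}
For large $n$ this gives $S_{l+1}\le3\eps S_l+\eps^{l+1}$. By induction, $S_l\le3(4\eps)^l\le\eta^l$ for $1\le l\le n$. For $l>n$, use $\|\phi_l\|\le\delta^{l+1}\sqrt n$.
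\end{proof}

Given a set $T$ of vertices, call a binary vector $y$ \emph{aligned, with sign $s$}, if $y_i=sz_i$ for all $i\notin T$.

\begin{lemma}\label{lem:rankone}
Orient $v$ so that $v^Tz\ge0$, and let $W=M-vv^T$. There is a sequence $\eps_n\to0$ such that, for $T=\{i:|d_i-1|>\eps_n\}$, with high probability
\[
|T|=o(n),\qquad\|\sqrt n\,v-f\|_\infty=o(1),
\]
and, uniformly over aligned vectors $y$ with sign $s$,
\[
v^Ty/\sqrt n=s+o(1),\qquad\sup_{l\ge1}\|W^ly\|_\infty=o(1).
\]
\end{lemma}

\begin{proof}
It suffices to prove this for each fixed $\eps$ in place of $\eps_n$, and then let $\eps$ decrease slowly. Lemma~\ref{lem:margins} bounds $|T|$. By symmetry take $y=z+\Delta$, where $\Delta$ is supported on $T$ and $\|\Delta\|_\infty\le2$.

\emph{Step 1: powers of $H$ applied to $\Delta$.} Let $\phi=\max\{|Hz|-\eps/2,0\}$ entrywise. Then $|\Delta|\le(4/\eps)\phi$, and $\|\phi\|_1\le2n^{1-c}$ by Lemma~\ref{lem:margins}. The symmetric matrix $\bar H=H+(2p/\Lambda)\one\one^T$ dominates $|H|$ entrywise. For some constant $K\ge1$, its row sums are at most $K$ and $2p/\Lambda\le K/n$. Writing $\bar H^l-H^l=\sum_{j<l}\bar H^{l-1-j}(\bar H-H)H^j$, we obtain
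\[
\|H^l\Delta\|_\infty\le\frac4\eps\|\bar H^l\phi\|_\infty\le\frac4\eps\bigl(\|H^l\phi\|_\infty+2lK^ln^{-c}\bigr).
\]
Fix $\eta\in(0,1)$. For $1\le l\le4\log n/\log\log n$ we have $l(K/\eta)^l=n^{o(1)}$, so Lemma~\ref{lem:loo} bounds the right side by $8\eta^l/\eps$. For larger $l$ we have $(\delta/\eta)^l\le1/n$, so $\|H^l\Delta\|\le2\delta^l\sqrt n\le\eta^l$. These bounds hold for all $\Delta$ at once.

\emph{Step 2: the resolvent.} Let $\zeta$ range over the circles $|\zeta|=1/3$ and $|\zeta-1|=1/3$, and put $G=(\zeta I-H)^{-1}=\sum_{l\ge0}\zeta^{-l-1}H^l$. Apply Step 1, and Lemma~\ref{lem:loo} with $\psi$ the identity, for arbitrarily small $\eta$. Uniformly in $\zeta$ and $y$, with vector errors in the maximum norm,
\[
Gy=\frac y\zeta+\frac{Hz}{\zeta^2}+o(1),\qquad\frac{z^TGy}n=\frac1\zeta+o(1).
\]
The second estimate uses $\|G-I/\zeta\|=O(\delta)$ and $|T|=o(n)$. The Sherman--Morrison formula now gives
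\begin{equation}\label{eq:res}
(\zeta I-\bar M)^{-1}y=Gy+\frac{z^TGy/n}{1-z^TGz/n}\,Gz=\frac y\zeta+\frac f{\zeta(\zeta-1)}+o(1).
\end{equation}
Integrating around $1$ with $y=z$ yields $(v^Tz)v=f+o(1)$. Taking the inner product with $z/n$ shows that $v^Tz/\sqrt n\to1$. This proves the estimates for $v$ and $v^Ty$. Finally, multiply \eqref{eq:res} by $\zeta^l$ with $l\ge1$ and integrate around $0$. The main terms have no pole inside this circle, so $\|\bar\lambda^lW^ly\|_\infty\le3^{-l}o(1)$, uniformly in $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
The preceding estimates and Proposition~\ref{prop:start} hold, with deterministic error bounds, on events of probability tending to one. We argue along an arbitrary sequence of outcomes in these events. Put $\hat d_i=\sqrt n\,z_iv_i=d_i+o(1)$. Then $\hat d_i\ge d_-/2$, so $\sign(v)=z$ and $\min_i|v_i|\ge e^{-o(1/h)}$. Theorem~\ref{thm:sweep} gives (i). Its proof also shows that $y^k=-\sign(a_k)z$ from index $k_1$ until after the penalty passes $\bar\rho$.

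\emph{Step 1: reduction to a scalar.} Suppose that $y^j$ is aligned with sign $s_j$ for $k_1\le j\le k$, and that $\rho_k\ge\bar\rho$. By \eqref{eq:w},
\[
(I+M/\rho_k)w^k=\sum_{j=k_1+1}^kF_j(M)y^j,\qquad
F_j(\zeta)=\Bigl(1+\frac\zeta{\rho_k}\Bigr)(1-\mu_{j-1}(\zeta))\prod_{l=j}^{k-1}\mu_l(\zeta).
\]
For $l\ge k_1$, the absolute Taylor coefficients of $\mu_l$ at zero sum to $1/(\rho_l-1)\le1/2$. Hence those of all the $F_j$ together sum to at most $4$. Also $F_k(0)=1$, and $F_j(0)=0$ for $j<k$. Since $F_j(M)y=F_j(1)(v^Ty)v+F_j(W)y_\perp$, Lemmas~\ref{lem:field} and \ref{lem:rankone} give
\begin{equation}\label{eq:meanfield}
x^k+u^k/\rho_k=y^k-s_kD_k\sqrt n\,v+o(1)
\end{equation}
in the maximum norm, uniformly in $k$. Here
\begin{equation}\label{eq:chi}
D_k=1-(1+1/\rho_k)s_k\chi_k,\qquad\chi_{k_1}=\frac{a_{k_1}}{\sqrt n},\qquad\chi_{j+1}=\frac{\rho_js_{j+1}-\chi_j}{\rho_j-1}.
\end{equation}
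Say that vertex $i$ \emph{agrees} at time $k$ if $y_i^k=s_kz_i$, and that it \emph{flips} at step $k$ if $y_i^{k+1}\ne y_i^k$. Multiplying coordinate $i$ of \eqref{eq:meanfield} by $y_i^k$ gives the following rule, valid outside an $o(1)$ neighborhood of equality:
\begin{equation}\label{eq:rule}
\begin{aligned}
&\text{an agreeing vertex flips if and only if }D_k\hat d_i>1;\\
&\text{a disagreeing vertex flips if and only if }-D_k\hat d_i>1.
\end{aligned}
\end{equation}

\emph{Step 2: the scalar recursion.} While the signs $s_j$ alternate, \eqref{eq:chi} gives $s_k\chi_k=-|a_k|/\sqrt n+e_k$, where $e_{k_1}=0$ and $e_{j+1}=(\rho_j+e_j)/(\rho_j-1)$. This map contracts by a factor at most $1/2$, and its fixed point $\rho_j/(\rho_j-2)$ moves by $O(h)$ per step. Therefore, if the signs have alternated up to time $k$ and $\rho_k\ge\bar\rho$,
\begin{equation}\label{eq:alt}
D_k=\frac{|\Gamma_k|}{\sqrt n}-\frac3{\rho_k-2}+o(1).
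\end{equation}
If instead $s_{k+1}=s_k$ and $D_k$ is bounded, then \eqref{eq:chi} gives
\begin{equation}\label{eq:stay}
D_{k+1}=-\frac{1+D_k}{\rho_k-1}+O(h).
\end{equation}

\emph{Step 3: the vertices outside $T$.} Apply Lemma~\ref{lem:phase} with $L=(1+\nu)\sqrt n$, and put $K=k(L)$. Then $\rho_K\to\rho_*$. Since $b(1+\nu)-\nu=b+3$, we may pass to a subsequence on which
\[
|\Gamma_K|/\sqrt n-\nu=(1+\nu)b^\Theta-\nu\to D\in[1,b+3].
\]
Assume for now that
\begin{equation}\label{eq:generic}
D\notin\{1,\ b+3,\ 1/d_-,\ 3+b/d_+\},
\end{equation}
and put $D'=(D-3)/b\in(-2/b,1)$. We claim that all later iterates are aligned, and that the vertices outside $T$ flip at every step through $K$ and never again. We also claim that
\begin{equation}\label{eq:table}
\begin{gathered}
D_k\ge bD\quad(k<K),\qquad D_K\to D,\qquad D_{K+1}\to D',\\
D_{K+2}\to-(1+D')/b,\qquad-1/b-o(1)\le D_k\le o(1)\quad(k\ge K+3).
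\end{gathered}
\end{equation}

These claims follow together by induction on $k$, starting where $\rho_k$ first reaches $\bar\rho$. For $k<K$, \eqref{eq:alt} and \eqref{eq:geom} give
\[
D_k\ge|\Gamma_{K-1}|/\sqrt n-3-o(1)=bD+\nu-o(1).
\]
The same two equations give the limits of $D_K$ and $D_{K+1}$. The later estimates come from \eqref{eq:stay}, using $\rho_k-1\ge b-o(1)$ and $b>4$. Every vertex outside $T$ has $\hat d_i=1+o(1)$. At each step, \eqref{eq:table} keeps $D_k$ a fixed distance above $1$ if $k\le K$, and a fixed distance below $1$ if $k>K$. So by \eqref{eq:rule} all these vertices act together as claimed, and the next iterate is aligned. In particular, $y^\infty$ is aligned.

\emph{Step 4: the remaining vertices.} We use \eqref{eq:rule}, \eqref{eq:table} and Lemma~\ref{lem:margins} in three cases.

Suppose $1/d_-<D<3+b/d_+$. Then $Dd_->1$ and $D'd_+<1$. Every vertex flips at every step through $K$, and none flips afterwards. Thus $y^\infty=\pm z$.

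Suppose $D<1/d_-$. Choose a vertex whose margin converges to a point of the nonempty interval
\[
\bigl(\max\{d_-,1/(bD)\},\ 1/D\bigr).
\]
It flips at all steps before $K$ but not at step $K$, so it disagrees at time $K+1$. From then on $-D_k\hat d_i\le2/b+o(1)<1$, so it never flips back. Thus $y^\infty\ne\pm z$.

Suppose $D>3+b/d_+$. Then $D'>1/d_+>1/3>1/(b-1)$, so the interval
\[
\bigl(1/D',\ \min\{d_+,\,b/(1+D')\}\bigr)
\]
is nonempty. Choose a vertex whose margin converges to a point of it. This point exceeds $1$, so the vertex flips at every step through $K$. It flips once more at step $K+1$, and then disagrees. It does not flip at step $K+2$, by the upper bound on its margin. Later, $-D_k\hat d_i\le3/b+o(1)<1$. Again $y^\infty\ne\pm z$.

\emph{Step 5: probabilities.} By Lemma~\ref{lem:phase}, the limit laws of $\Theta$ have no atoms, so the values excluded in \eqref{eq:generic} are negligible. This proves (ii). Moreover, $3+b/d_++\nu=b(1/d_++\nu)$. Up to an event of vanishing probability, $y^\infty=\pm z$ is therefore equivalent to
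\[
\log_b\frac{1/d_-+\nu}{1+\nu}<\Theta<1+\log_b\frac{1/d_++\nu}{1+\nu}.
\]
The left endpoint is positive, the right endpoint is less than one, and the right minus the left is $\Pi$. Statement (iii) now follows from Lemma~\ref{lem:phase}.
\end{proof}

\end{document}
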